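\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\DE}{\overset{\mathrm{DE}}{=}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\NA}{\mathrm{NA}}
\newcommand{\X}{\mathcal{X}}

\title{Finding Sparsest Equivalent Trees:\\ A Short Proof by Separating Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision tree can often be replaced by a smaller tree that makes the same prediction on every input. McTavish, Donnelly, Seltzer, and Rudin find a smallest such tree of bounded depth by running an optimal tree solver on a dataset with one row per leaf. Their correctness proof passes through all Boolean completions of this dataset, including those that no input realizes, and needs a separate argument about split thresholds. We give a direct proof. Two leaves with different predictions in equivalent trees are separated by one inequality between thresholds, and this inequality survives rounding to the thresholds of the input tree. The proof covers the published algorithm whenever the depth bound is at least the depth of the input, and covers every depth bound once the leaf penalty is lowered. Some change of penalty is necessary: for smaller depth bounds, we give a counterexample to the theorem as originally stated.
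\end{abstract}

\section{Introduction}

Many decision trees represent the same classifier, and they can differ widely in size. Replacing each tree of an ensemble by a smallest equivalent tree compresses the ensemble without changing any of its votes. McTavish et al.~\cite{mctavish2026} compute such trees with an algorithm called \textsc{SparsestFormSolver}. It writes each leaf of the input tree as a row with missing values, and fits these rows with an optimal tree solver that copies a row into both branches whenever the queried value is missing. Their main theorem \cite[Theorem 4.5]{mctavish2026} states that the output has the fewest leaves among all equivalent trees within the depth bound, provided there is such a tree.

The difficulty is that the solver has a restricted view of the problem. It can use only the thresholds of the input tree, and it routes a row at each node without remembering the branches that the row has already taken. One must show that some sparsest tree is both available to the solver and charged no errors. The original proof treats these two issues separately, and handles the second through Boolean completions of the rows. We settle both with one comparison of interval endpoints.

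This paper makes two contributions.
\begin{enumerate}
\item We give a short, self-contained proof of the sparsest form theorem (Theorem~\ref{thm:main}). It rests on one lemma and does not use completions.
\item We correct the theorem for depth bounds below the depth of the input tree. There the published leaf penalty can produce a tree that is not equivalent to the input (Proposition~\ref{prop:counter}). With a smaller penalty, our proof applies to every depth bound.
\end{enumerate}

\section{Related Work}

\textbf{Sparsest Forms.} The only earlier proof of the theorem that we know is that of McTavish et al.~\cite{mctavish2026}. They characterize equivalence by the worst-case error over completions (their Lemma 4.3). A completion can answer two queries on one feature inconsistently, so this requires matching each inconsistent completion with a realizable one (Lemma B.5). They then express the solver's objective as a second worst case over completions (Lemma 4.4), and show by an exchange argument that moving thresholds to those of the input preserves predictions (Remark B.6). Our Lemma~\ref{lem:leaf} takes the place of these four statements. The algorithm, the idea of moving thresholds, and the final comparison of the leaf penalty with the cost of one error are all in their paper. What we add is the observation that it suffices to follow one separating inequality through the rounding.

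\textbf{Decision Equivalence.} Equivalence of two trees can be tested by comparing their leaves in pairs; see Zantema~\cite{zantema1998} and Marques-Silva and Ignatiev~\cite{marques2025}. Treating leaves as boxes and intersecting them one coordinate at a time is standard in the verification of tree models \cite{chen2019}. Vidal et al.~\cite{vidal2020} note that the thresholds of an ensemble suffice to build a smallest tree equivalent to it.

\textbf{Decision Tables.} A dataset of leaves is a decision table with don't-care entries. The optimal conversion of such tables into trees is a classical problem \cite{reinwald1967,lew1978}, and copying a rule into both branches at a don't-care entry is a standard device in that literature.

\textbf{Decision Tree Complexity.} Our counterexample uses two familiar ingredients. One is the sensitivity lower bound on the length of a path \cite{buhrman2002}. The other is the partition of the three-dimensional Boolean cube into five subcubes that no decision tree induces; see Overand~\cite{overand2005}, who credits the example to Bshouty, Bisht, and Khoury.

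\section{Preliminaries}

We work under the hypotheses of \cite[Theorem 4.5]{mctavish2026}. There are no deterministic dependencies between features, meaning that the feature space is a product $\X=\X_1\times\dots\times\X_p$ of nonempty sets $\X_j\subseteq\mathbb{R}$. Each internal node of a tree carries a query $(j,t)$, which sends a sample $x\in\X$ left if $x_j\le t$ and right otherwise. Thresholds that split $\X_j$ identically define the same query, and we always write it with the same number (see Appendix~\ref{app:alg}). Each leaf $\ell$ carries a prediction $\hat y_\ell\in\{0,1\}$. We write $|T|$ for the number of leaves of $T$, and $\depth(T)$ for the largest number of queries on a path.

The subregion of a leaf $\ell$ is a product of intervals $S(\ell)_j=(a,b]$. Here $a$ is the largest threshold on feature $j$ at which the path to $\ell$ turns right, or $-\infty$ if there is none. Likewise, $b$ is the smallest at which it turns left, or $+\infty$. A tree has \emph{no impossible paths} if each of its leaves is reached by some sample.

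\begin{definition}[Decision Equivalence]
We write $U\DE T$ if $U(x)=T(x)$ for all $x\in\X$.
\end{definition}

\begin{definition}[Sparsest Form]
Among the trees $V\DE T$ of depth at most $d$, with arbitrary thresholds, those with the fewest leaves form the set $\Sp(T,d)$.
\end{definition}

\section{Methods}

We first describe the algorithm and state its guarantee (Section~\ref{sec:sparsest}), and then turn to depth bounds below the depth of the input (Section~\ref{sec:depth}). The proofs are in Appendix~\ref{app:proofs}.

\subsection{Finding a Sparsest Form}\label{sec:sparsest}

Fix an input tree $T$ with $n=|T|$ leaves, a depth bound $d$, and a leaf penalty $\lambda>0$. \textsc{SparsestFormSolver} \cite[Algorithms 2--4]{mctavish2026} has two parts.

\textbf{Leaf dataset.} There is one row for each leaf $\ell$ of $T$, labeled $\hat y_\ell$, and one column for each query of $T$. If $S(\ell)_j=(a,b]$, the entry of row $\ell$ in column $(j,t)$ is $1$ if $t\ge b$, is $0$ if $t\le a$, and is $\NA$ otherwise.

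\textbf{Conservative solver.} A \emph{candidate} is a tree of depth at most $d$ that uses only queries of $T$. At a node of a candidate, a row goes left on entry $1$, right on entry $0$, and both ways on entry $\NA$. An \emph{error} of a candidate $U$ is a pair consisting of a row $\ell$ and a leaf $v$ of $U$ that it reaches, with $\hat y_\ell\ne\hat y_v$. Writing $E(U)$ for the number of errors, the solver returns a candidate that minimizes
\begin{equation}\label{eq:obj}
\frac{E(U)}{n}+\lambda|U|.
\end{equation}
Appendix~\ref{app:alg} spells out the recursion that does so. The published penalty is $\lambda=1/(n^2+1)$.

A row follows every sample that it represents, so a candidate without errors agrees with $T$. In the other direction, each leaf of a sparsest form has a split on its path that turns away any given row of the opposite label. It still does so after its threshold is rounded to the nearest threshold of $T$. These two observations give the following lemma.

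\begin{lemma}\label{lem:leaf}
Let $T$ have no impossible paths.
\begin{enumerate}
\item[(a)] If $U$ is a candidate with $E(U)=0$, then $U\DE T$.
\item[(b)] If $V\in\Sp(T,d)$, then there is a candidate $U$ with $|U|=|V|$ and $E(U)=0$.
\end{enumerate}
\end{lemma}

The theorem follows as soon as one error costs more than any possible saving in leaves.

\begin{theorem}\label{thm:main}
Let $T$ have $n$ leaves and no impossible paths. Suppose that $\Sp(T,d)$ is nonempty and that its members have $s$ leaves. If $\lambda>0$ and $\lambda n(s-1)<1$, then \textsc{SparsestFormSolver} returns a member of $\Sp(T,d)$. In particular, it does so
\begin{enumerate}
\item[(i)] with the published penalty $\lambda=1/(n^2+1)$, whenever $d\ge\depth(T)$, and more generally whenever $s\le n+1$;
\item[(ii)] with the penalty $\lambda=1/(n2^d)$, for every $d$.
\end{enumerate}
\end{theorem}

\subsection{Reducing the Depth of a Tree}\label{sec:depth}

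McTavish et al.\ apply their theorem to collections whose trees already meet the depth bound, and case (i) covers this use. Their statement, however, also allows $d<\depth(T)$. Their proof justifies the penalty by comparison with the input tree, which is then no longer a candidate. This gap cannot be closed, because saving one level of depth can cost superpolynomially many leaves.

\begin{proposition}\label{prop:counter}
For each $k\ge1$ there is a tree $T_k$ on binary features, with no impossible paths, depth $3k+1$, and $n=6k^2+4k+1$ leaves, such that $\Sp(T_k,3k)$ is nonempty and its members have at least $2^k$ leaves. If $\lambda(2^k-1)>1/2$, the output of \textsc{SparsestFormSolver} on $T_k$ with $d=3k$ is not decision equivalent to $T_k$.
\end{proposition}

For $k=23$ we have $n=3267$ and
\[
2(2^k-1)=16{,}777{,}214>10{,}673{,}290=n^2+1,
\]
so the published penalty fails. Every penalty that is inverse polynomial in $n$ and $d$ fails for large $k$. Case (ii) of Theorem~\ref{thm:main} restores the full statement by changing only this constant. The proof of the theorem does not use the proposition.

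\section{Conclusion}

We have shown that the correctness of \textsc{SparsestFormSolver} comes down to the fact that disjoint boxes are separated in one coordinate. The algorithm is correct as published when the input tree meets the depth bound. When it is also used to make a tree shallower, the penalty $1/(|T|\,2^d)$ gives the same guarantee.

\appendix

\section{Additional Algorithm Details}\label{app:alg}

\subsection{The Solver's Objective}

As in \cite{mctavish2026}, the solver is taken to be an exact dynamic program. For a set $R$ of rows, let $R_q^{\mathrm{left}}$ and $R_q^{\mathrm{right}}$ be the rows sent left and right by a query $q$ of $T$. The program computes
\begin{align*}
F(R,0)&=\lambda+\tfrac1n\min_{y\in\{0,1\}}\bigl|\{\ell\in R:\hat y_\ell\ne y\}\bigr|,\\
F(R,h)&=\min\Bigl\{F(R,0),\ \min_q\bigl[F(R_q^{\mathrm{left}},h-1)+F(R_q^{\mathrm{right}},h-1)\bigr]\Bigr\}.
\end{align*}
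Objective~\eqref{eq:obj} is a sum over leaves, and a tree is either a leaf or a query with two independently chosen subtrees. By induction, $F(R,h)$ is therefore the least cost on $R$ of a tree of depth at most $h$ over the queries of $T$. Taking all rows and $h=d$ gives the minimum of~\eqref{eq:obj}.

The display in \cite[Lemma 4.4]{mctavish2026} omits the factor $1/n$, which amounts to dividing $\lambda$ by $n$. Theorem~\ref{thm:main} remains valid under that reading, and Proposition~\ref{prop:counter} still gives a counterexample for large $k$.

\subsection{Discrete Features}

Our convention of one threshold per query is vacuous when $\X_j=\mathbb{R}$. In general, the entries of the leaf dataset are meant to record whether a query is always true, always false, or neither on the samples reaching a leaf. Writing equal queries with the same number thus only merges duplicate columns. Once this is done, the interval test of Section~\ref{sec:sparsest} computes exactly these entries, since for $a<t<b$ both $(a,t]$ and $(t,b]$ meet $\X_j$.

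\section{Theorem Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:leaf}}]
(a) Let a sample $x$ reach leaf $\ell$ of $T$ and leaf $v$ of $U$. Every entry of row $\ell$ is either $\NA$ or the answer of $x$ to that query, so the row also reaches $v$. As $U$ has no errors, $U(x)=\hat y_v=\hat y_\ell=T(x)$.

(b) Every leaf of $V$ is reached by a sample, since otherwise replacing its parent by its sibling subtree would give a smaller equivalent tree of no greater depth.

Form $U$ from $V$ by replacing each query $(j,t)$ with $(j,t^*)$, where $t^*$ is a nearest threshold to $t$ among those that $T$ uses on feature $j$. If $T$ does not use feature $j$, substitute any query of $T$. (If $T$ has no queries, neither does $V$.) Then $U$ is a candidate with the same shape and leaf predictions as $V$.

Take a leaf $\ell$ of $T$ and a leaf $v$ of $V$ with $\hat y_\ell\ne\hat y_v$. Since $V\DE T$, no sample reaches both. If $S(\ell)_j\cap S(v)_j$ is nonempty, it contains a value in $\X_j$, because its finite endpoints are thresholds of distinct nonconstant queries. As $\X$ is a product, there must be a feature $j$ for which the nonempty intervals $S(\ell)_j=(a,b]$ and $S(v)_j=(a',b']$ are disjoint. Hence $a'\ge b$ or $b'\le a$.

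If $a'\ge b$, the path to $v$ turns right at the threshold $t=a'\ge b$ on feature $j$. Since $b$ is itself a threshold of $T$ on this feature, $t^*\ge b$, so at this node of $U$ row $\ell$ goes only left. If $b'\le a$, the path turns left at $t=b'\le a$, so $t^*\le a$ and the row goes only right. In both cases row $\ell$ does not reach $v$ in $U$. Thus $E(U)=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Comparing the output $W$ with the candidate from Lemma~\ref{lem:leaf}(b) gives
\[
\frac{E(W)}{n}+\lambda|W|\le\lambda s.
\]
Hence $|W|\le s$ and $E(W)\le\lambda n(s-1)<1$. So $E(W)=0$, and Lemma~\ref{lem:leaf}(a) gives $W\DE T$. Therefore $W\in\Sp(T,d)$.

For (i), $d\ge\depth(T)$ implies $s\le n$, and $s\le n+1$ implies $n(s-1)<n^2+1$. For (ii), use $s\le2^d$.
\end{proof}

This completes the proof of the main theorem. The remaining proof concerns only the counterexample.

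\begin{proof}[\textbf{Proof of Proposition~\ref{prop:counter}}]
Let $f_0=1$. For $k\ge1$, take three new binary features $\alpha,\beta,\gamma$, and let $A$ and $B$ be the conjunctions of two disjoint sets of $3k-2$ further new features. Define
\[
f_k=(\alpha\wedge\gamma\wedge f_{k-1})\ \vee\ (\neg\alpha\wedge\neg\beta\wedge A)\ \vee\ (\beta\wedge\neg\gamma\wedge B).
\]
We evaluate a conjunction of $m$ literals by a chain of depth $m$ with $m+1$ leaves.

\textbf{A small tree.} Let $T_0$ be a single leaf predicting $1$. The tree $T_k$ queries $\alpha$ and $\gamma$, and continues as follows.
\[
\begin{array}{c|l|c|c}
(\alpha,\gamma)&\text{subtree}&\text{leaves}&\text{depth}\\ \hline
(1,1)&T_{k-1}&|T_{k-1}|&\le 3k-2\\
(1,0)&\text{chain for }\beta\wedge B&3k&3k-1\\
(0,1)&\text{chain for }\neg\beta\wedge A&3k&3k-1\\
(0,0)&\text{query }\beta\text{, then chain for }A\text{ if }\beta=0\text{ and for }B\text{ if }\beta=1&6k-2&3k-1
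\end{array}
\]
Thus $T_k$ computes $f_k$, has depth $3k+1$, and has $|T_{k-1}|+12k-2=6k^2+4k+1$ leaves. No path repeats a feature, so none is impossible.

\textbf{A tree of depth $3k$.} Query $\beta$ first. If $\beta=0$, query $\alpha$, and evaluate $A$ if $\alpha=0$ and $\gamma\wedge f_{k-1}$ if $\alpha=1$. If $\beta=1$, query $\gamma$, and evaluate $B$ if $\gamma=0$ and $\alpha\wedge f_{k-1}$ if $\gamma=1$. By induction the depth is at most $3k$, so $\Sp(T_k,3k)$ is nonempty.

\textbf{The lower bound.} We show by induction that a tree computing $f_k$ has at least $2^k$ leaves if it makes at most $3k$ queries on every sample with $f_k=1$. This is trivial for $k=0$. For $k\ge1$, we use the fact that if flipping a feature changes the value of $f_k$ at a sample, then the path of that sample queries the feature.

Consider the sample in which the features of $A$ are $1$ and all others are $0$. It has $f_k=1$, and flipping $\alpha$, $\beta$, or any feature of $A$ gives $f_k=0$. Its path therefore queries exactly these $3k$ features. Likewise, the sample in which only $\beta$ and the features of $B$ are $1$ has a path that queries exactly $\beta$, $\gamma$, and the features of $B$. The root lies on both paths, so it queries $\beta$.

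In either subtree of the root, fix $\beta$ to its value there, set $\alpha=\gamma=1$, and set the features of $A$ and $B$ to $0$. Bypassing the queries on these fixed features leaves a tree for $f_{k-1}$. On a sample with these values and $f_{k-1}=1$, flipping $\alpha$ or $\gamma$ changes $f_k$, so the original path queried both of them as well as $\beta$. The new path thus has at most $3k-3$ queries. By induction, each of the two subtrees has at least $2^{k-1}$ leaves.

\textbf{The solver's output.} For $d=3k$, every candidate equivalent to $T_k$ has objective at least $\lambda2^k$. A single leaf predicting the majority label of the rows has objective at most $1/2+\lambda$. If $\lambda(2^k-1)>1/2$, this is strictly smaller, so no minimizer of~\eqref{eq:obj} is equivalent to $T_k$.
\end{proof}

\end{document}
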